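# When Convex Target Penalties Break the Deadly Triad

Claude

*Autonomous unpublished manuscript*

## Abstract

A penalty tying the online weights to a target network vanishes whenever the two agree, so it does not move the temporal difference (TD) fixed points. Fellows, Smith and Whiteson (2023) argued that regularisers with this property can be tuned to stabilise any TD problem. We ask which fixed points they really stabilise, and whether tuning is needed. We show that no fixed regulariser with a stable inner loop works when the TD matrix has negative determinant. For strong convex quadratic penalties we give a complete classification: one penalty suffices, or two in alternation do, or no sequence does. Our main result removes the tuning. In every dimension $n\ge4$, a single deterministic schedule of convex penalties makes sampled off-policy linear TD converge almost surely whenever the critic has two output biases. The only exceptions are singular and symmetric indefinite TD matrices, for which even tuned strong penalties fail. A local version holds for nonlinear critics.

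## 1. Introduction

Off-policy TD learning with function approximation can diverge, a failure known as the deadly triad. Ridge regularisation prevents divergence but changes the solution (Zhang et al., 2021). Fellows et al. (2023) proposed an alternative within their framework of *partially fitted policy evaluation* (PFPE): add a term $\rho(\omega,\bar\omega)$ that vanishes when the online weights $\omega$ equal the target weights $\bar\omega$. Their claim to break the triad for every problem rests on the assertion that a suitable $\rho$ always exists.

We examine what such a term can achieve. The first answer is negative. As long as the inner fitting loop is stable, no choice of $\rho$, stepsize and target period can change the sign of a certain determinant, and the wrong sign forces instability (Theorem 1).

This obstruction only concerns a regulariser that stays the same. We therefore let it change at target updates, while restricting it to a convex penalty $\frac12(\omega-\bar\omega)^\top M(\omega-\bar\omega)$. Such a penalty acts as a positive definite preconditioner, so it cannot reverse the TD direction. We determine exactly when strong penalties of this kind can stabilise a fixed point, and show that more than two are never needed (Theorem 2).

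Those penalties depend on the problem. Our main result is that this dependence is unnecessary for critics with two output biases, such as a $Q$-function with one bias per action. One schedule, chosen knowing only the number of weights, succeeds on every such problem on which any sequence of strong convex penalties succeeds (Theorems 3 and 4). Its stabilising effect comes from the asymmetry of the TD Jacobian, the property that prevents TD from being a gradient method.

## 2. Preliminaries

*All proofs are given in Appendix B.*

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\operatorname{spr}$ for the spectral radius. The notation $P\succ0$ means that $P$ is symmetric positive definite. Coordinates of $\mathbb R^n$ are numbered from $0$.

### 2.1 Reinforcement Learning

A sample is a transition $\varsigma=(s,a,r,s',a')$. The pair $(s,a)$ has an arbitrary sampling distribution, $a'$ follows the policy being evaluated, and $\gamma\in[0,1)$ is the discount. For a critic $Q_\omega$ with $\omega\in\mathbb R^n$, the TD vector is
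$$\delta(\omega,\omega',\varsigma)=\big(r+\gamma Q_{\omega'}(s',a')-Q_\omega(s,a)\big)\nabla Q_\omega(s,a).$$
We write $\delta(\omega,\omega')$ for its mean. Throughout, $\omega^\star$ is a TD fixed point, so $\delta(\omega^\star,\omega^\star)=0$.

**Assumption 1 (Regularity).** Samples are i.i.d. For some $L<\infty$, each $\delta(\cdot,\cdot,\varsigma)$ is $L$-Lipschitz in each argument, and $\mathbb E\|\delta(\omega^\star,\omega^\star,\varsigma)\|^2\le L^2$. The mean TD vector is $C^2$ near $(\omega^\star,\omega^\star)$, where it may be differentiated under the expectation.

With i.i.d. samples, this holds for linear critics with bounded features and rewards. The *TD matrix* and the Hessian of the squared fitting loss are
$$A=-\nabla_\omega[\delta(\omega,\omega)]\big|_{\omega^\star},\qquad H=-\nabla_\omega\delta(\omega,\omega^\star)\big|_{\omega^\star}.$$
Thus $A$ is minus the TD Jacobian of Fellows et al., and $H$ is symmetric.

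## 3. Regularised Partially Fitted Policy Evaluation

A *regulariser* is a $C^1$ map $\rho$ with $\rho(\omega,\omega)=0$ for all $\omega$. A *round* with stepsize $\alpha>0$ and period $k$ starts from $\omega_0=\bar\omega$, performs
$$\omega_{i+1}=\omega_i+\alpha\big(\delta(\omega_i,\bar\omega,\varsigma_i)+\rho(\omega_i,\bar\omega)\big),\qquad 0\le i<k,$$
and then replaces $\bar\omega$ by $\omega_k$. The *expected round* uses the mean TD vector. A *convex penalty* is a regulariser $\rho(\omega,\bar\omega)=-M(\omega-\bar\omega)$ with $M\succ0$.

Let $H_{\rm Reg}=H-\nabla_\omega\rho(\omega,\omega^\star)|_{\omega^\star}$. A round is *admissible* if its inner loop is stable, meaning $\operatorname{spr}(I-\alpha H_{\rm Reg})<1$. The eigenvalue and stepsize conditions of Fellows et al. impose the same requirement.

### 3.1 Jacobian Analysis

**Lemma 1.** The Jacobian of an expected round at $\omega^\star$ is
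$$I-\alpha\sum_{i<k}(I-\alpha H_{\rm Reg})^iA.$$

**Theorem 1.** If $\det A<0$, the Jacobian of every admissible round has a real eigenvalue greater than $1$. This holds for every regulariser, stepsize and period, including the fully fitted limit $k=\infty$.

Section 7 gives an example. It also shows that Proposition 1 of Fellows et al. fails even if admissibility is dropped.

### 3.2 Penalties as Preconditioners

Given $P\succ0$, let $\alpha=\lambda_{\min}(P)$, and let $k$ be the least integer exceeding $\|P\|/\alpha$. The function $b\mapsto\sum_{i<k}b^i$ maps $[0,1)$ bijectively onto $[1,k)$. Hence there is a symmetric $B$ with spectrum in $[0,1)$ such that $\alpha\sum_{i<k}B^i=P$.

The *round with gain $P$* uses these values of $\alpha$ and $k$, and the convex penalty $M=(I-B)/\alpha$. It satisfies $\alpha\|M\|\le1$, and is admissible once $\lambda_{\min}(M)>\|H\|$. Dividing $P$ by $\nu$ leaves $k$ and $B$ unchanged and multiplies $M$ by $\nu$.

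**Definition 1.** A *pattern* is a finite list $\mathbf P=(P_1,\dots,P_m)$ of positive definite matrices. Its *cycle at resolution $\nu$* runs $\nu$ rounds with gain $P_1/\nu$, then $\nu$ rounds with gain $P_2/\nu$, and so on. We write
$$\Phi_{\mathbf P}(A)=e^{-P_mA}\cdots e^{-P_1A}.$$

A cycle uses at most $m$ different penalties, and these become arbitrarily strong as $\nu$ grows.

**Lemma 2.** Let Assumption 1 hold and fix a pattern $\mathbf P$.

1. The Jacobian of the expected cycle at $\omega^\star$ tends to $\Phi_{\mathbf P}(A)$ as $\nu\to\infty$.
2. Start a sampled cycle at $\bar\omega$. Let $y(0)=\bar\omega$ and $\dot y=P_j\delta(y,y)$ on $[j-1,j]$. Let $\Delta$ be the largest distance from an iterate of any round $l=0,\dots,m\nu-1$ to $y(l/\nu)$, or from the final iterate to $y(m)$. Then
$$\mathbb E\Delta^2\le C(1+\|\bar\omega-\omega^\star\|)^2/\nu,$$
where $C$ depends only on $\mathbf P$ and $L$.

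## 4. Analysis of Tuned Penalties

We say that *$m$ penalties suffice* if $\operatorname{spr}\Phi_{\mathbf P}(A)<1$ for some pattern of length $m$. By Lemma 2, repeating its expected cycle then makes $\omega^\star$ locally exponentially stable at every sufficiently high resolution. For linear critics the stability is global.

We say that *strong penalties fail* if there is an $\eta$ with the following property: along no sequence of admissible rounds with convex penalties $M_l\succeq\eta I$ does the product of the Jacobians tend to zero.

**Theorem 2.** Strong penalties fail in each of these cases:

- (a) $A$ is singular;
- (b) $A+A^\top\preceq0$;
- (c) $A$ is symmetric and indefinite;
- (d) $n=2$ and $\det A<0$.

In all other cases, one penalty suffices if $\det A>0$, and two suffice if $\det A<0$.

Theorem 1 shows that two cannot be reduced to one. Case (c) reflects the familiar fact that preconditioned gradient descent is repelled by saddles. This case is fragile: for $n\ge3$, an arbitrarily small asymmetry lets two alternating penalties turn a nondegenerate saddle into an attractor.

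## 5. Analysis of Untuned Penalties

Since $\det\Phi_{\mathbf P}(A)\det\Phi_{\mathbf P}(-A)=1$, no pattern stabilises both $A$ and $-A$. An untuned schedule therefore needs some structure common to all the problems. Output biases provide it.

**Assumption 2 (Two Biases).** The first two weights enter the critic only through an additive term $b_0\mathbf 1_{C_0}+b_1\mathbf 1_{C_1}$. Here $C_0$ and $C_1$ are disjoint sets of state-action pairs, each with positive sampling probability.

For example, $b_0$ and $b_1$ may be the output biases of two actions. Appendix A shows that, whatever the sampling distribution,
$$A_{00}>0,\qquad A_{00}A_{11}-A_{01}A_{10}>0.\tag{1}$$

Let $\mathcal G$ be the open set of invertible, non-symmetric $n\times n$ matrices satisfying (1). Non-symmetry is a mild condition. If the critic can be shifted by a constant through its biases, it holds whenever $\gamma>0$ and the mean gradient of the critic differs between $(s,a)$ and $(s',a')$ (Appendix A).

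### 5.1 Stabilising a Family of Problems

**Theorem 3.** Let $n\ge4$, let $\mathcal K\subset\mathcal G$ be compact, and let $\varepsilon>0$. There is a pattern $\mathbf P$ such that $\|\Phi_{\mathbf P}(A)\|\le\varepsilon$ for every $A\in\mathcal K$.

The difficulty is that the inverse of an available step is not available, so the usual commutator constructions do not apply directly. The proof proceeds in three stages.

1. Freezing all directions but one, close to the first bias, implements a projection.
2. Moving that direction slowly round a loop transforms the remaining coordinates reversibly. Asymmetry makes these transformations rich enough to mix all the remaining coordinates.
3. The mixing spreads the damping of the second bias evenly over all directions, simultaneously for every problem in $\mathcal K$.

### 5.2 Breaking the Deadly Triad

**Theorem 4.** For each $n\ge4$ there is a deterministic sequence of stepsizes, periods and convex penalties $(\alpha_l,k_l,M_l)$, depending only on $n$, with $\alpha_l\|M_l\|\le1$ and $\lambda_{\min}(M_l)\to\infty$, that has the following property. Let Assumptions 1 and 2 hold, and suppose that $A$ is neither singular nor symmetric indefinite.

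1. For a linear critic, the sampled online and target weights converge almost surely to $\omega^\star$ from every initial point.
2. For a nonlinear critic and any $\varepsilon>0$, there are a round $l_0$ and a neighbourhood of $\omega^\star$ such that a run started in that neighbourhood at round $l_0$ converges to $\omega^\star$ with probability at least $1-\varepsilon$.

By Theorem 2, strong penalties fail in both excluded cases. Under Assumption 2, knowing the problem therefore does not enlarge the set of fixed points that strong convex penalties can stabilise.

If the penalty may also involve an auxiliary task, only invertibility is needed.

**Corollary 4.1.** Stack the weights of a linear critic with those of a fixed tabular task: a deterministic three-state cycle with uniform sampling, zero reward and discount $1/2$. Under the schedule for dimension $n+3$, the critic converges almost surely to $\omega^\star$ on every problem that satisfies Assumption 1 and has invertible $A$.

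## 6. Related Work

**Analysis of Target Networks.** Asadi et al. (2023), Che et al. (2024) and Lee (2026) prove convergence under conditions on the problem, such as contraction or over-parameterisation. Wu et al. (2025) interpret partial fitting as preconditioning and characterise its convergence without a regulariser. Lemma 1 is the regularised form of their identity.

**Target Penalties.** Asadi et al. (2022) penalise Euclidean distance to the target. Piché et al. (2023) penalise distance in function space, and show that a small such penalty with a long period preserves convergence where TD already converges. We know of no earlier result in which convex penalties stabilise fixed points with $\det A<0$, with or without tuning.

**Gradient TD.** Gradient TD methods converge off-policy by using extra weights to estimate a product with $A^\top$ (Sutton et al., 2009). They remain the efficient way to obtain such a guarantee. Our question is what the ordinary semi-gradient update can achieve with convex penalties alone.

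**Delayed Feedback and Matrix Stabilisation.** Theorem 1 is a PFPE counterpart of the odd-number limitation of delayed feedback control (Ushio, 1996). Oscillating feedback tuned to the system can evade that limitation (Schuster & Stemmler, 1997). The one-penalty part of Theorem 2 is in substance contained in Ballantine's (1968) work on products of positive definite matrices. We include a short proof in the style of Fisher & Fuller (1958) because the two-penalty part builds on it.

**Ensemble Control.** Lie brackets and polynomial approximation are established tools for steering many systems with one input (Khaneja & Li, 2005; Agrachev et al., 2016; Li & Zhang, 2020). Those results use controls of both signs, whereas ours lie in the positive definite cone. We also borrow three ideas: transport by slowly moving projections (Kato, 1950), enlargement of a dynamical Lie algebra by projection (Burgarth et al., 2014), and spreading a negative trace by rotation (Arnold et al., 1983; Crauel et al., 2007).

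## 7. Examples

Both examples have a linear critic, zero rewards, $\gamma>0$, and three uniformly sampled states with deterministic successors.

### 7.1 The Swapped-Target Regulariser

Give the sampled states features $e_0,e_1,2e_2$, and their successors features $0,\,2e_1/\gamma,\,0$. Then $H=\frac13\operatorname{diag}(1,1,4)$, and the Jacobian with respect to the target is $J=\frac13\operatorname{diag}(0,2,0)$. The two-parameter regulariser of Fellows et al. gives diagonal matrices with
$$H_{\rm Reg}-J_{\rm Reg}=H-J,\qquad H_{\rm Reg}+J_{\rm Reg}=(2\mu-1)(H+J)+2(1-\mu)\eta I.$$
Their Proposition 1 asserts that $\|H_{\rm Reg}^{-1}J_{\rm Reg}\|<1$ for some $\mu,\eta$. This requires the two displayed diagonals to have the same signs, namely $(+,-,+)$. The second diagonal is an affine function of $(1,3,4)$, so this is impossible.

### 7.2 Two Diagonal Penalties

Give state $i$ the feature $e_i$, and its successor the feature $\gamma^{-1}(I-3A)^\top e_i$, where
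$$A=\frac13\begin{pmatrix}2&2&4\\-2&-1&-2\\0&2&2\end{pmatrix}.$$
This $A$ is the TD matrix, and $\det A=-4/27$. By Theorem 1, every fixed admissible regulariser fails.

The upper-left and lower-right $2\times2$ blocks each have positive trace and determinant. With the last weight frozen, the TD flow takes an error $x$ to $(0,-2x_2,x_2)$. With the first weight then frozen, it takes this error to $0$. Hence the pattern
$$\big(t\operatorname{diag}(1,1,\epsilon),\ t\operatorname{diag}(\epsilon,1,1)\big)$$
is stabilising for large $t$ and then small $\epsilon$.

Adding two sampled absorbing states with their own indicator features gives a problem that is covered by Theorem 4 and still has negative determinant.

## 8. Conclusions

A fixed regulariser that vanishes at the target and keeps the inner loop stable cannot break the deadly triad in general. Changing convex penalties can, and for critics with two biases they can be chosen in advance.

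Theorem 4 is an existence result. Its penalties may be dense and badly conditioned, and we prove no rate. We leave open the cost of the best untuned schedule, the case $n=3$, and whether one bias is enough.

## A. Derivations

Write $Q$ and $Q'$ for the critic at $(s,a)$ and $(s',a')$, with weights $\omega^\star$. Differentiation gives
$$A=\mathbb E\big[\nabla Q(\nabla Q-\gamma\nabla Q')^\top\big]-\mathbb E\big[(r+\gamma Q'-Q)\nabla^2Q\big].$$
The last term vanishes in the rows and columns of additive biases. For $i,j\in\{0,1\}$,
$$A_{ij}=\mathbf 1_{i=j}\Pr[(s,a)\in C_i]-\gamma\Pr[(s,a)\in C_i,\ (s',a')\in C_j].$$
Since $C_0$ and $C_1$ are disjoint and $\gamma<1$, we get $A_{00}>|A_{01}|$ and $A_{11}>|A_{10}|$. This proves (1).

If a combination $v$ of biases satisfies $v^\top\nabla Q\equiv1$, then $(A-A^\top)v=\gamma(\mathbb E\nabla Q'-\mathbb E\nabla Q)$. This proves the criterion for non-symmetry.

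## B. Proofs

### B.1 Jacobian Analysis

**Proof of Lemma 1.** Put $x=\bar\omega-\omega^\star$ and $u_i=\omega_i-\bar\omega$. Since $\rho$ vanishes on the diagonal, the linearised recursion is
$$u_{i+1}=(I-\alpha H_{\rm Reg})u_i-\alpha Ax,\qquad u_0=0.$$
The new target error is $x+u_k$. ∎

**Proof of Theorem 1.** Let $S=I-\alpha H_{\rm Reg}$. The Jacobian is $I-PA$, where $P=\alpha(I-S^k)(I-S)^{-1}$ and $S^\infty=0$. A real matrix $X$ with $\operatorname{spr}X<1$ has $\det(I-X)>0$, so $\det P>0$. The characteristic polynomial of $I-PA$ therefore takes the value $\det(PA)<0$ at $1$. Being monic, it has a real root above $1$. ∎

**Proof of Lemma 2.** Take $\omega^\star=0$ and $h=1/\nu$. Constants depend only on $\mathbf P$ and $L$. Consider a round with gain $hP$, and let $\lambda=\lambda_{\min}(P)$. By Lemma 1, its Jacobian is
$$I-h\lambda\sum_{i<k}(B-h\lambda H)^iA=I-hPA+O(h^2).$$
This gives part 1.

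For part 2, the displacements within the round satisfy
$$u_{i+1}=Bu_i+h\lambda\,\delta(\bar\omega_l+u_i,\bar\omega_l,\varsigma_i).$$
By Assumption 1, $\max_i\|u_i\|$ has conditional $L^2$ norm at most $Ch(1+\|\bar\omega_l\|)$. Unroll the recursion and use the Lipschitz bound to remove $u_i$ from the argument of $\delta$. This gives
$$\bar\omega_{l+1}=\bar\omega_l+hP\delta(\bar\omega_l,\bar\omega_l)+h\xi_l+h^2\zeta_l.$$
Here $\xi_l$ is a martingale difference, and both $\xi_l$ and $\zeta_l$ have conditional $L^2$ norm at most $C(1+\|\bar\omega_l\|)$.

Thus $1+\|\bar\omega_l\|_{L^2}$ grows by a factor of at most $1+Ch$ per round. Over the $m/h$ rounds it stays below $C\Lambda$, where $\Lambda=1+\|\bar\omega\|$.

By Doob's inequality, the largest partial sum of the $h\xi_l$ has $L^2$ norm at most $C\Lambda\sqrt h$. The terms $h^2\zeta_l$ and the local Euler errors of $y$ contribute at most $C\Lambda h$ in total. The discrete Grönwall inequality then bounds $\max_l\|\bar\omega_l-y(lh)\|$ by $C\Lambda\sqrt h$ in $L^2$. Finally, the largest within-round displacement has $L^2$ norm at most $\sqrt{m/h}\,C\Lambda h$. ∎

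### B.2 Tuned Penalties

Call a matrix *twisted* if it is non-symmetric and its quadratic form takes both signs. This is an open condition. For $w\ne0$, let the columns of $U$ be an orthonormal basis of $w^\perp$, and put $A_w=U^\top AU$. For invertible $A$, write $\beta(x,y)=x^\top A^{-1}y$. Cramer's rule gives
$$\det A_w=\det A\cdot\beta(w,w)/\|w\|^2.\tag{2}$$

**Lemma 3.** If $n\ge3$ and $A$ is invertible and twisted, then some $A_w$ is twisted and has positive determinant.

*Proof.* In suitable coordinates $x=(x_+,x_-,x_\circ)$, the quadratic form is $\|x_+\|^2-\|x_-\|^2$. Its nonzero null vectors contain a connected set that spans $\mathbb R^n$:

- If $x_\circ$ is present, take the null vectors whose first $x_\circ$-coordinate is positive.
- Otherwise one block, say $x_+$, has dimension at least two. Take the vectors with $\|x_+\|=\|x_-\|=1$ whose first $x_-$-coordinate is positive.

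Suppose that every vector in this set is an eigenvector of $A^{-1}A^\top$. By connectedness the eigenvalue is a constant $c$. Then $A^\top=cA$, so $c=\pm1$, and $A$ is not twisted. Hence there is a $u$ with $u^\top Au=0$ for which $Au$ and $A^\top u$ are independent.

Set $w=Au$. Then $u\in w^\perp$, and some $z\in w^\perp$ has $u^\top Az\ne0=z^\top Au$. So $A_w$ is non-symmetric. The form changes sign along $u+tz$ at $t=0$, so $A_w$ is twisted.

The function $\beta(w,w)$ vanishes at this $w$, and its gradient there is $A^{-\top}(A^\top u+Au)\neq0$. By (2), a small perturbation of $w$ makes $\det A_w$ positive. ∎

**Proof of Theorem 2.**

*Failure.* An admissible round with $M\succeq\eta I$ and $\eta>\|H\|$ has Jacobian $I-PA$, where
$$P=\big(I-(I-\alpha H_{\rm Reg})^k\big)H_{\rm Reg}^{-1}\succ0,\qquad\|P\|\le\frac2{\eta-\|H\|}.$$
We may therefore assume that $\|P\|$ is as small as required.

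(a) A vector in $\ker A$ is fixed by every Jacobian.

(b) The matrix $PA$ is similar to $P^{1/2}AP^{1/2}$, whose eigenvalues have nonpositive real parts. So $|\det(I-PA)|\ge1$.

(c) A round changes $x^\top Ax$ by $-(Ax)^\top(2P-PAP)(Ax)$. This is nonpositive when $\|P\|\|A\|\le2$, so an error with $x^\top Ax<0$ cannot tend to zero.

(d) A change of basis replaces $(A,P)$ by $(T^\top AT,\,T^{-1}PT^{-\top})$. The symmetric part of $A$ has determinant at most $\det A<0$, so there is a basis of null vectors. After a change of sign if necessary,
$$A=-\begin{pmatrix}0&a\\b&0\end{pmatrix},\qquad a,b>0.$$
Assume $(a+b)\|P\|\le1$, and let $x_0,x_1>0$. Put $d=-PAx$, $s=d_0/x_0$ and $t=d_1/x_1$. Then $s\ge bP_{01}>-1$ and $t\ge aP_{01}>-1$, so $x+d$ also has positive coordinates. Moreover,
$$x_0x_1(as+bt)=d^\top P^{-1}d\ge2x_0x_1|st|/\|P\|.$$
Using $\log(1+s)\ge s/(1+s)$, we obtain
$$a\log(1+s)+b\log(1+t)\ge\frac{as+bt+(a+b)st}{(1+s)(1+t)}\ge0.$$
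Thus $x_0^ax_1^b$ never decreases.

*One penalty.* Outside cases (a)–(d), $A$ is invertible, and it is either twisted or has a nonzero positive semidefinite symmetric part. Suppose that $\det A>0$. We show by induction on $n$ that some $P\succ0$ puts the spectrum of $PA$ in the open right half-plane.

For $n\le2$, choose $P$ with $\operatorname{tr}(PA)>0$. For $n\ge3$, choose $w$ so that $A_w$ satisfies the same hypotheses as $A$. In the twisted case, use Lemma 3. In the semidefinite case, a generic $w$ has $\beta(w,w)>0$ and $A_w+A_w^\top\ne0$, and (2) applies.

Let $P_w$ work for $A_w$, and set $\hat P_w=UP_wU^\top$. The spectrum of $\hat P_wA$ consists of that of $P_wA_w$ and a simple zero. For small $\epsilon>0$, the matrix $(\hat P_w+\epsilon I)A$ keeps $n-1$ eigenvalues in the right half-plane. Its remaining eigenvalue is real, and it is positive because the determinant is.

*Two penalties.* Now let $\det A<0$. A positive semidefinite symmetric part would force $\det A\ge0$, so $A$ is twisted, and $n\ge3$. Take $w$ from Lemma 3. By (2), $\beta(w,w)<0$. The previous part applies to $A_w$, and as $t\to\infty$,
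$$e^{-t\hat P_wA}=I-U(I-e^{-tP_wA_w})A_w^{-1}U^\top A\ \longrightarrow\ \Pi^w:=I-UA_w^{-1}U^\top A.$$
The limit annihilates $w^\perp$ and fixes $A^{-1}w$, so $\Pi^w=A^{-1}ww^\top/\beta(w,w)$. Multiplying both expressions on the right by $A^{-1}$ gives
$$\beta(z,z)-\frac{\beta(z,w)\beta(w,z)}{\beta(w,w)}=z^\top UA_w^{-1}U^\top z.$$
Since $A_w$ is twisted, the right side is negative for some $z$. For this $z$,
$$\kappa:=\beta(w,w)\beta(z,z)-\beta(z,w)\beta(w,z)>0.$$

For small $s\ne0$, the vector $w'=w+sz$ also satisfies the conclusion of Lemma 3. The product $\Pi^{w'}\Pi^w$ has rank at most one, and its trace is
$$\frac{\beta(w',w)\beta(w,w')}{\beta(w,w)\beta(w',w')}=1-\frac{s^2\kappa}{\beta(w,w)\beta(w',w')}\in(0,1).$$
The pattern $(t\hat P_w+\epsilon I,\ t\hat P_{w'}+\epsilon I)$ is therefore stabilising for large $t$ and then small $\epsilon$. ∎

### B.3 Stabilising a Family of Problems

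**Lemma 4.** Let $N\ge3$, and let $D\in\mathbb R^{N\times N}$ be invertible and non-symmetric. The matrices $KD$, with $K$ skew-symmetric, generate $\mathfrak{gl}_N(\mathbb R)$ as a Lie algebra.

*Proof.* Let $\mathfrak g$ be the space of matrices $T$ for which $TD$ lies in the generated algebra. It contains all skew matrices and is closed under $[T,T']_D=TDT'-T'DT$.

Let $W\ne0$ be the skew part of $D$. For vectors $a,b$, write $W_{ab}=a^\top Wb$ and $K_{ab}=ab^\top-ba^\top$. The symmetric part of $[K_{ab},K_{ac}]_D$ is
$$K_{ab}WK_{ac}-K_{ac}WK_{ab}=-(ay^\top+ya^\top),\qquad y=W_{bc}\,a+W_{ca}\,b+W_{ab}\,c.$$
Hence $ay^\top\in\mathfrak g$.

Suppose first that $W$ is invertible. Its form cannot vanish on a subspace of dimension $N-1>N/2$. For each $a$, we can therefore choose $b,c$ with $W_{ab}=W_{ca}=0\ne W_{bc}$. Then every $aa^\top$ lies in $\mathfrak g$, and we are done.

Otherwise take $0\ne c\in\ker W$. Then $ac^\top\in\mathfrak g$ for all $a\notin\ker W$, and so for all $a$. Thus the subspace
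$$V=\{c:ac^\top\in\mathfrak g\text{ for all }a\}$$
is nonzero. The identity $[K,ac^\top]_D=(KDa)c^\top+a(KD^\top c)^\top$ shows that $V\supset(D^\top c)^\perp$ for every nonzero $c\in V$. So $\dim V\ge2$, and $V$ then contains two distinct hyperplanes. Hence $V=\mathbb R^N$. ∎

We also use two classical results.

- **Burnside's theorem.** A unital algebra of complex matrices with no nontrivial invariant subspace is the full matrix algebra.
- **Central polynomials (Formanek, 1972).** For each $d$, there is a real polynomial in noncommuting variables, with no constant term, whose values on $\mathbb R^{d\times d}$ are all scalar matrices and are not all zero.

**Proof of Theorem 3.** We regard all matrices as continuous functions of $A\in\mathcal K$, with the supremum norm. Let $\Gamma$ be the closure of the set of functions $\Phi_{\mathbf P}$. It is closed under products and contains $e^{-PA}$ for every $P\succeq0$. We must show that $0\in\Gamma$.

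*Step 1: Projections.* Let $N=n-1$. For $v\in\mathbb R^N$, put $u_v=(1,v)$ and $q_v=u_v^\top Au_v$. By (1) and compactness, $q_v$ is bounded below by a positive constant for all $A\in\mathcal K$ and all $v$ in some open ball $\mathcal V$ about $0$. For such $v$, as $t\to\infty$,
$$e^{-tu_vu_v^\top A}=I-\frac{1-e^{-tq_v}}{q_v}u_vu_v^\top A\ \longrightarrow\ \Pi_v:=I-\frac{u_vu_v^\top A}{q_v}.$$
Hence $\Pi_v\in\Gamma$.

Let $E$ be the inclusion $z\mapsto(0,z)$ of $\mathbb R^N$ in $\mathbb R^n$, and let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$. Define
$$Z_v=[\,-v\ \ I\,],\qquad R_v=\Pi_vE,\qquad w(v)^\top=u_v^\top AE/q_v,\qquad D_v=E^\top AR_v.$$
From $EZ_v=I-u_ve_0^\top$ and $\Pi_vu_v=0$, we obtain
$$R_vZ_v=\Pi_v,\qquad Z_{v'}R_v=I+(v'-v)w(v)^\top.\tag{3}$$

Since $u_v^\top AR_v=0$, the columns of $AR_v$ lie in the range of $Z_v^\top$. As $Z_vE=I$, this gives $AR_v=Z_v^\top D_v$. Combining this with $Z_vR_v=I$ shows that $D_v$ is invertible, with
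$$D_v^{-1}=Z_vA^{-1}Z_v^\top.\tag{4}$$

Let $\Gamma_0=\{g\in C(\mathcal K,\mathbb R^{N\times N}):R_0gZ_0\in\Gamma\}$. By (3), this is a closed semigroup that contains $I$ and $Z_0\Gamma R_0$. Define
$$\mathcal W=\{X:e^{tX}\in\Gamma_0\text{ for all }t\ge0\},\qquad\mathfrak L=\mathcal W\cap(-\mathcal W).$$
If $\Gamma_0$ contains elements $g_s=I+sX+o(s)$ as $s\downarrow0$, then $X\in\mathcal W$, because $(g_{t/j})^j\to e^{tX}$. Applying this to products and group commutators of exponentials shows that $\mathcal W$ is a closed convex cone and that $\mathfrak L$ is a closed Lie algebra. Also, $e^Y\mathcal We^{-Y}=\mathcal W$ for every $Y\in\mathfrak L$.

Taking $g_s=Z_0\exp(-sEe_1e_1^\top E^\top A)R_0$ gives
$$X_\ast:=-e_1e_1^\top D_0\in\mathcal W,\qquad\operatorname{tr}X_\ast=-\Big(A_{11}-\frac{A_{10}A_{01}}{A_{00}}\Big)<0.\tag{5}$$

*Step 2: Loops.* Take a closed polygonal path $v(t)$ in $\mathcal V$, based at $0$, and subdivide it at points $v^0=0,v^1,\dots,v^p=0$. By (3), $Z_0\Pi_{v^{p-1}}\cdots\Pi_{v^1}R_0$ is the ordered product of the matrices $I+(v^{j+1}-v^j)w(v^j)^\top$. This is the Euler scheme for
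$$\dot z=\sum_i\dot v_i\,\Theta_i(v)z,\qquad\Theta_i=e_iw^\top.$$
The scheme converges uniformly on $\mathcal K$, so the solution operator round the path belongs to $\Gamma_0$.

Consider the path that goes straight to $v$, round a square of area $s$ in the $(i,j)$ plane, and straight back. Let $T_v$ be the solution operator along the first segment. A second-order Taylor expansion shows that the operator of the whole path is
$$I\pm sT_v^{-1}F_{ij}T_v+o(s),\qquad F_{ij}=\partial_i\Theta_j-\partial_j\Theta_i-[\Theta_i,\Theta_j].$$
The sign is set by the orientation of the square, so both signs occur.

Differentiating $w$ gives $(\partial_iw+w_iw)^\top=e_i^\top D_v/q_v$. Therefore
$$F_{ij}=e_j(\partial_iw+w_iw)^\top-e_i(\partial_jw+w_jw)^\top=(e_je_i^\top-e_ie_j^\top)D_v/q_v.$$
It follows that $T_v^{-1}KD_vT_v/q_v\in\mathfrak L$ for every skew $K$ and every $v\in\mathcal V$.

Fix $A\in\mathcal K$, and let $W\ne0$ be the skew part of $A^{-1}$. By (4), the skew part of $D_v^{-1}$ has entries $W_{ij}-v_iW_{0j}-v_jW_{i0}$. These cannot all vanish throughout $\mathcal V$, so some $D_v$ is non-symmetric. By Lemma 4, the values of $\mathfrak L$ at $A$ fill $\mathfrak{gl}_N$.

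Let $\mathfrak L_0$ be the closed subalgebra of elements of $\mathfrak L$ whose trace is identically zero. It contains all brackets, so its values at each $A$ fill $\mathfrak{sl}_N$.

*Step 3: Cutoff functions.* The set
$$\mathcal F=\{f\in C(\mathcal K,\mathbb R):f\mathfrak L_0\subset\mathfrak L_0\}$$
is a closed unital algebra. Let $\mathcal R$ be the unital associative algebra generated by the maps $\operatorname{ad}_Y=[Y,\cdot\,]$ with $Y\in\mathfrak L_0$, regarded as functions $\mathcal K\to\operatorname{End}(\mathfrak{sl}_N)$. Its elements preserve $\mathfrak L_0$, so its scalar-valued elements lie in $\mathcal F$. Since $\mathfrak{sl}_N(\mathbb C)$ is simple, Burnside's theorem applied to the complexification shows that the values of $\mathcal R$ at each $A$ fill $\operatorname{End}(\mathfrak{sl}_N)$.

Fix $A^\circ\in\mathcal K$. Choose $Y_i\in\mathfrak L_0$ whose values at $A^\circ$ form a basis of the skew matrices, and put
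$$\Omega=\sum_i\operatorname{ad}_{Y_i}^2\in\mathcal R.$$
At $A^\circ$, this operator is symmetric for the Frobenius inner product, and
$$\langle X,\Omega X\rangle=-\sum_i\|[Y_i,X]\|_F^2.$$
For $N\ge3$, only scalar matrices commute with all skew matrices. So $\Omega(A^\circ)$ is negative definite on $\mathfrak{sl}_N$.

Let $\mathcal B\subset\mathcal K$ be the compact set on which $\Omega$ has an eigenvalue with nonnegative real part. Let $\chi$ be the characteristic polynomial of $\Omega(A^\circ)$. Its roots are negative, so $\chi(\Omega)$ vanishes at $A^\circ$ and at no point of $\mathcal B$.

The two-sided ideal of $\mathcal R$ generated by $\chi(\Omega)$ therefore vanishes at $A^\circ$. At any $A'\in\mathcal B$, its values form a nonzero ideal of a full matrix algebra, and so fill that algebra. Applying a central polynomial to suitable elements of the ideal gives a function in $\mathcal F$ that vanishes at $A^\circ$ but not at $A'$.

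By compactness, a scaled finite sum of squares of such functions gives $\psi\in\mathcal F$ with $\psi\ge0$, $\psi(A^\circ)=0$, and $\psi\ge1$ on $\mathcal B$. If $\mathcal B$ is empty, take $\psi=0$. By the Weierstrass approximation theorem,
$$f=\max(0,1-2\psi)\in\mathcal F.$$
This function equals $1$ at $A^\circ$, and its support is disjoint from $\mathcal B$.

*Step 4: Averaging.* For $Y\in\mathfrak L$, the average of the two conjugations by $e^{\pm\sqrt{2s}\,Y}$ preserves $\mathcal W$. This average equals $I+s\operatorname{ad}_Y^2+O(s^2)$. Compose these maps over $Y=fY_i$, set $s=t/j$, take the $j$th power, and let $j\to\infty$. This shows that
$$\Psi_t=\exp\Big(tf^2\sum_i\operatorname{ad}_{Y_i}^2\Big)$$
preserves $\mathcal W$ for every $t\ge0$. It fixes scalar matrices and acts on traceless ones as $e^{tf^2\Omega}$.

On the compact support of $f$, every eigenvalue of $\Omega$ has negative real part. So $\|e^{t\Omega}\|\le Ce^{-ct}$ there, for some $C,c>0$. Off the support, $\Psi_t$ is the identity. On traceless matrices, $\Psi_t$ is therefore bounded uniformly in $t\ge0$ and $A\in\mathcal K$, and it tends to zero uniformly on the neighbourhood $\{f>1/2\}$ of $A^\circ$.

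Cover $\mathcal K$ by finitely many such neighbourhoods, and compose the corresponding maps $\Psi_t$. At every point, one factor tends to zero on traceless matrices while the others stay bounded. Apply the composition to $X_\ast$ and let $t\to\infty$. Since $\mathcal W$ is closed,
$$\frac{\operatorname{tr}X_\ast}{N}\,I\in\mathcal W.$$
Hence $e^{t\operatorname{tr}X_\ast/N}\,\Pi_0\in\Gamma$ for all $t\ge0$. By (5) and compactness, this tends uniformly to zero. ∎

### B.4 Breaking the Deadly Triad

**Proof of Theorem 4.** Take $\omega^\star=0$. Under Assumption 1, we may enlarge $L$ so that $\|\delta(\omega,\omega)+A\omega\|\le L\|\omega\|^2$ for all $\omega$. The schedule consists of stages $j=1,2,\dots$.

*Patterns.* Let $\mathcal K_j$ be the compact set of matrices with norm at most $j$ and distance at least $1/j$ from the complement of $\mathcal G$. Let $\mathcal S_j$ be the set of symmetric matrices with spectrum in $[1/j,j]$. By (1), every $A$ covered by the theorem lies in $\mathcal K_j\cup\mathcal S_j$ for all large $j$.

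For $A\in\mathcal S_j$, each $e^{-PA}$ is nonexpansive in the norm $(x^\top Ax)^{1/2}$. So every pattern has $\|\Phi_{\mathbf P}(A)\|\le j$. Choose $T>0$ with $je^{-T/j}\le1/4$. Take a pattern from Theorem 3 for $\mathcal K_j$ with $\varepsilon=e^{-Tj}/4$, and append $TI$. The resulting pattern $\mathbf P^j$ satisfies
$$\|\Phi_{\mathbf P^j}(A)\|\le1/4\quad\text{on }\mathcal K_j\cup\mathcal S_j.$$

*Constants.* Say that stage $j$ *covers* a problem if $A\in\mathcal K_j\cup\mathcal S_j$ and $L\le j$. By Grönwall's inequality and variation of constants, there is a $C_j\ge1$ such that, for every covered problem, the flow in Lemma 2 satisfies
$$\|y(t)\|\le C_j\|y(0)\|,\qquad\|y(m)-\Phi_{\mathbf P^j}(A)y(0)\|\le C_j\|y(0)\|^2.$$
Choose a positive decreasing sequence $\epsilon_j\le1/(4jC_j)$. Then $\|y(m)\|\le\|y(0)\|/2$ whenever $\|y(0)\|\le\epsilon_j$. For linear critics this holds for every $y(0)$.

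Stage $j$ consists of $c_j$ cycles of $\mathbf P^j$ at resolution $\nu_j$, where $(3/4)^{c_j}\le\epsilon_{j+1}/2$. Call a cycle started at $x$ *accurate* if
$$\Delta\le\epsilon_{j+1}(1+\|x\|)/8.$$
By Lemma 2 and Markov's inequality, we can choose $\nu_j$ so that, for every covered problem, all $c_j$ cycles are accurate with probability at least $1-2^{-j}$. Increase $\nu_j$ until every penalty in the stage is at least $jI$. All these choices depend only on $n$ and $j$.

*Convergence.* In a covering stage, an accurate cycle takes $x$ to a point $x^+$ with
$$\|x^+\|\le\tfrac34\|x\|+\epsilon_{j+1}/8,\tag{6}$$
provided that the critic is linear or $\|x\|\le\epsilon_j$. The bound $\|x\|\le\epsilon_j$ is preserved by (6). Under the same proviso, an accurate stage that begins with error $d_j$ therefore ends with error
$$d_{j+1}\le\epsilon_{j+1}(d_j+1)/2.\tag{7}$$
If $d_j\le\epsilon_j$, every online and target iterate in that stage has norm at most $C_j\epsilon_j+\epsilon_{j+1}/4\le1/j$.

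For a linear critic, the Borel–Cantelli lemma shows that almost surely all late stages are covering and accurate. Since $\epsilon_{j+1}\le1/4$, (7) eventually gives $d_j\le1$. From the next stage onwards it gives $d_j\le\epsilon_j$. This proves part 1.

For a nonlinear critic, start a covering stage $j$ within distance $\epsilon_j$ of $\omega^\star$. With probability at least $1-2^{1-j}$, this stage and all later ones are accurate. On that event, (7) gives $d_i\le\epsilon_i$ for all $i\ge j$. Taking $j$ large proves part 2. ∎

**Proof of Corollary 4.1.** The proof of part 1 uses only Assumption 1, the fact that the mean TD vector is affine, and the conditions on the matrix $A$. The stacked TD matrix is $\frac13(I-\frac12S)\oplus A$, where $S$ is the cyclic shift on three states. It is invertible and non-symmetric, has size at least four, and satisfies (1). It therefore lies in $\mathcal G$. ∎
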